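\documentclass[envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\supp}{supp}
\newcounter{Assumption}
\newtheorem{assumption}[Assumption]{Assumption}

\title{Flux Decomposition for the Stochastic Shortest Path Problem: \\
A circulation perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the decomposition theorem of Guillot and
Stauffer \cite{GS} for the stochastic shortest path problem with $n$ states and
$m$ actions. The theorem writes any feasible solution of the linear relaxation,
in strongly polynomial time, as a transition cycle plus a convex combination of
the fluxes of at most $m$ deterministic and stationary policies, each proper from
the initial state. We redirect to the initial state all transitions into the
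target, so that feasible solutions become circulations. We then pick one action
of the support, arbitrarily, in each state that has one. The corresponding
columns are linearly dependent, and the first dependence among them is already a
term of the decomposition. No reachability argument and no search for a proper
policy is needed. The same argument (a) splits the transition cycle into extreme
rays and (b) can be implemented with $O(mn^2)$ arithmetic operations.
\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path problem (SSP), a controller moves through a
finite set of states and wishes to reach a target at least expected cost. In each
period it selects an action, pays for it, and is sent to a random state whose
distribution depends on that action alone. With deterministic transitions this
Markov Decision Process (MDP) is the shortest path problem, whose polyhedral
theory rests on flow decomposition: a unit flow is a convex combination of paths
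plus a nonnegative combination of cycles. Guillot and Stauffer \cite{GS} proved a
stochastic analogue and based their treatment of the SSP on it. Our purpose is to
give a simpler proof of their theorem.

Formally, and following \cite{GS}, an instance has {\em states} $1,\dots,n$, an
additional {\em target} state $0$ where the process stops, and {\em actions}
$1,\dots,m$ with costs $c\in\R^m$. Each action belongs to exactly one of the
states $1,\dots,n$, and each of these states has at least one action. Two
$m\times n$ matrices describe the dynamics. We have $J(a,i)=1$ if action $a$
belongs to state $i$ and $J(a,i)=0$ otherwise, while $P(a,i)$ is the probability
that $a$ leads to $i$. Thus $J\one=\one$, and the vector $q:=\one-P\one\geq 0$
gives the probability that each action leads to the target.

A {\em policy} $\Pi$ selects an action of the current state in each period,
possibly at random and using the whole history. It is {\em deterministic and
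stationary} if it assigns one fixed action to each state. Fix an initial state
$s$, and let $x^\Pi_t(a)$ be the probability that action $a$ is taken in period
$t\geq0$. The policy is {\em $s$-proper}, or simply {\em proper}, if its
{\em flux} $x^\Pi:=\sum_{t\geq0}x^\Pi_t$ is finite. The {\em $s$-SSP} asks for a
proper policy of minimum cost $c^Tx^\Pi$. Writing the distribution of the current
state in two ways gives $J^Tx_0^\Pi=e_s$ and $J^Tx^\Pi_{t+1}=P^Tx^\Pi_t$. By
summation, the flux of every proper policy is feasible for
\begin{equation}\tag{$P_s$}
\min\ \{\,c^Tx \ :\ (J-P)^Tx=e_s,\ x\geq0\,\}.
\end{equation}
A {\em transition cycle} is a vector $x\geq0$, possibly zero, with $(J-P)^Tx=0$.

\subsection*{Literature review}

The standard theory of the SSP is due to Bertsekas and Tsitsiklis \cite{BT}.
Linear programming entered the study of MDPs much earlier. The link between
extreme solutions and deterministic policies was developed for the average cost
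by Manne \cite{Manne}, Wagner \cite{Wagner} and Denardo \cite{Denardo}, and for
the total cost it is treated in Kallenberg's monograph \cite{Kallenberg}.
Feinberg and Rothblum \cite{FR} gave an efficient algorithm that splits a flux
into fluxes of deterministic and stationary policies in finite {\em absorbing}
models, where every policy is proper. Piunovskiy and Zhang \cite{PZ}
characterized the extreme finite fluxes in Borel spaces without this restriction;
their result is not algorithmic.

The closest work is that of Guillot and Stauffer \cite[Theorems 5 and 10]{GS},
who allow improper policies and obtain a strongly polynomial
algorithm\footnote{Our numbering and comparisons refer to the 2017 arXiv text of
\cite{GS}.}. They repeatedly subtract from a feasible solution the flux of a
proper policy lying in its support, and most of their work goes into producing
that flux. A cut argument in an auxiliary network shows that the target remains
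reachable (their Lemma 6). A breadth first search extracts a proper policy
(Lemmas 3 and 9). The decay of the powers of its transition matrix justifies a
matrix inversion (Lemma 7). A second flow argument compares supports and bounds
the multiplier (Lemma 8).

Another route is to combine the description of the extreme points with a
constructive version of Carath\'eodory's theorem (see \cite{Schrijver} for the
polyhedral background). Each round must then find an extreme point or ray within
the current support. Linear dependences have mixed signs in general, so the usual
method requires an inner loop of eliminations and ratio tests.

In this paper, we keep the subtraction loop of \cite{GS} and dispense with both
kinds of search. Once the process is restarted at $s$, {\em any} choice of one
action per state in the support yields a term of the decomposition, through a
single Gaussian elimination. The ingredients are classical. Restarting is the
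return arc of network flow theory \cite{AMO}, which Lov\'asz \cite{Lovasz} also
uses to decompose flows on measurable spaces. Lemma \ref{lem:find} combines a
dimension count, as in \cite{Manne,Wagner}, with the absolute value argument of
Perron--Frobenius theory. The inequality in Lemma \ref{lem:policy} is the usual
minimality property of occupation measures (see \cite{PZ}). Our contribution is
to observe that these steps, all proved below, suffice for the whole theorem,
running time included.

Section \ref{sec:frame} introduces circulations. Section \ref{sec:exist} proves
the theorem and deduces that an optimal deterministic and stationary policy
exists when the target is reachable from every state and no transition cycle has
negative cost. Section \ref{sec:algo} gives a faster implementation. We do not
revisit the iterative methods studied in \cite[Section 4]{GS}.

\subsection{Notations and definitions}

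We write $e_s$ for the unit vector of state $s$ and $\one$ for an all-ones
vector. For a vector $w$, $\supp w$ is the set of indices of its nonzero entries
and $|w|$ is its entrywise absolute value. An algorithm is {\em strongly
polynomial} if its number of arithmetic operations and comparisons is polynomial
in $n$ and $m$ and if, on rational data, all the numbers it computes have size
(encoding length) polynomial in the size of the input.

The proof of the theorem quotes one algorithmic fact \cite{Edmonds},
\cite[Section 3.3]{Schrijver}. Given a linearly dependent list of at most $n$
vectors of $\R^n$, Gaussian elimination finds the first one that is a linear
combination of its predecessors, together with the coefficients. It uses $O(n^3)$
operations and is strongly polynomial.

\section{Our framework: circulations}\label{sec:frame}

Let us send the process back to $s$ whenever it would enter the target. This
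replaces $P$ by the matrix $R:=P+q\,e_s^T$, which satisfies $R\geq0$ and
$R\one=\one$. We set
\[
M:=(J-R)^T=(J-P)^T-e_s\,q^T .
\]
The matrix $M$ has one column per action, and each column sums to zero. A
{\em circulation} is a vector $x\geq0$ with $Mx=0$, that is, with $J^Tx=R^Tx$.
Its {\em value} is $q^Tx\geq0$.

The equation $Mx=0$ reads $(J-P)^Tx=(q^Tx)\,e_s$. Conversely, if
$(J-P)^Tx=\mu e_s$, then summing the coordinates gives $q^Tx=\mu$, and so $Mx=0$.
Therefore
\begin{quote}
{\em the feasible solutions of $(P_s)$ are the circulations of value $1$, and the
transition cycles are the circulations of value $0$.}
\end{quote}

The next notion plays the role of a simple directed cycle. A nonzero circulation
$z$ is {\em elementary} if $\supp z$ contains at most one action of each state
and every circulation with support in $\supp z$ is a multiple of $z$.

\section{Existence of a decomposition and of an optimal policy}\label{sec:exist}

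We can now state the theorem. It holds for every instance and does not involve
the costs.

\begin{theorem}[Guillot and Stauffer]\label{th:decomp}
Given a feasible solution $x$ of $(P_s)$, a strongly polynomial algorithm
computes $s$-proper, deterministic and stationary policies $\Pi_1,\dots,\Pi_k$
with $1\leq k\leq|\supp x|\leq m$, their fluxes, weights
$\lambda_1,\dots,\lambda_k\in(0,1]$ of sum $1$, and a transition cycle $x_c$ such
that
\[
x=\sum_{j=1}^k\lambda_j\,x^{\Pi_j}+x_c .
\]
Each $x^{\Pi_j}$ is a feasible solution of $(P_s)$.
\end{theorem}

The proof uses two lemmas. The first finds an elementary circulation and the
second interprets it.

\begin{lemma}\label{lem:find}
Given a circulation $r\neq0$, one Gaussian elimination on at most $n$ columns of
$M$ yields an elementary circulation $z$ with $\supp z\subseteq\supp r$.
\end{lemma}

\begin{proof}
Let $U:=\supp(J^Tr)=\supp(R^Tr)$, a nonempty set of states. For each state of
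$U$, pick any one of its actions in $\supp r$, and list these actions in any
order. Since $J$, $R$ and $r$ are nonnegative, the corresponding $|U|$ columns of
$M$ vanish outside $U$. Each also sums to zero. They thus lie in a space of
dimension $|U|-1$ and are linearly dependent.

Let $C$ be the shortest initial segment of the list whose columns are dependent.
The solutions of $Mw=0$ with support in $C$ form a line, and Gaussian elimination
gives a nonzero $w$ on this line. Put $z:=|w|$. As $C$ has at most one action per
state, each coordinate of $J^Tw$ has at most one nonzero term. Hence
\[
J^Tz=|J^Tw|=|R^Tw|\leq R^Tz .
\]
Both ends have coordinate sum $\one^Tz$, because $J\one=R\one=\one$. So equality
holds and $z$ is a circulation. It spans the line above, and is therefore
elementary. \qed
\end{proof}

\begin{lemma}\label{lem:policy}
Let $z$ be an elementary circulation of value $1$, and let $\Pi$ be any
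deterministic and stationary policy that selects all the actions of $\supp z$.
Then $\Pi$ is proper and $x^\Pi=z$.
\end{lemma}

\begin{proof}
Regard $\Pi$ as the $n\times m$ matrix with $\Pi(i,a)=1$ if $a$ is selected in
$i$, and $0$ otherwise. With $Q:=\Pi^TP^T\geq0$, we have $x_0^\Pi=\Pi^Te_s$ and
$x^\Pi_{t+1}=Qx^\Pi_t$. Since $z$ vanishes outside the actions of $\Pi$, we have
$z=\Pi^TJ^Tz$. Since it has value $1$, we have $J^Tz=e_s+P^Tz$. Thus
$z=x_0^\Pi+Qz$ and, by iteration,
\[
z=x_0^\Pi+\dots+x_{t-1}^\Pi+Q^{t}z\ \geq\ x_0^\Pi+\dots+x_{t-1}^\Pi
\qquad\mbox{for all } t\geq1 .
\]
So $\Pi$ is proper and $x^\Pi\leq z$. Being feasible for $(P_s)$, $x^\Pi$ is a
circulation of value $1$. Its support lies in $\supp z$, so it is a multiple of
$z$, and comparing values gives $x^\Pi=z$. \qed
\end{proof}

It remains to subtract elementary circulations until nothing is left.

\begin{proof}[of Theorem \ref{th:decomp}]
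Start with $r:=x$. While $r\neq0$, take $z$ from Lemma \ref{lem:find} and replace
$r$ by $r-\theta z$, where $\theta:=\min\{r(a)/z(a):a\in\supp z\}>0$. The new $r$
is a circulation with strictly smaller support. After at most $|\supp x|$ rounds,
$x$ is written as the sum of the elementary circulations $\theta z$.

Those of value $0$ add up to a transition cycle $x_c$. Call the others
$u_1,\dots,u_k$, and let $\lambda_j:=q^Tu_j>0$. By Lemma \ref{lem:policy},
$u_j/\lambda_j$ is the flux of a proper, deterministic and stationary policy
$\Pi_j$, which is read off its support. Finally $\sum_j\lambda_j=q^Tx=1$, and in
particular $k\geq1$.

Each round takes $O(m+n^3)$ operations. Now suppose that the data are rational.
All eliminations are applied to columns of the fixed matrix $M$, so their numbers
obey one polynomial size bound. Since $\theta z$ does not depend on the scale of
$z$, we may take $z$ integral and of polynomial size. If $D$ is a common
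denominator of $r$ and $\theta=r(a)/z(a)$, then $D\,z(a)$ is a common denominator
of $r-\theta z$. The size of $D$ thus grows by at most a fixed polynomial amount
per round, while $0\leq r\leq x$. Hence all the vectors $r$ have polynomial size,
and so do their differences $\theta z$ and the output. \qed
\end{proof}

An example is worked out in Appendix \ref{sec:example}. Observe that an
elementary circulation of value $0$ spans an extreme ray of the cone of
transition cycles: if it is a sum of two transition cycles, both are supported in
its support and so are multiples of it. The loop above therefore splits $x_c$, or
any other transition cycle, into at most $m$ extreme rays, each using at most one
action per state. This refinement is announced, with its proof deferred, in
\cite[footnote 7]{GS}. Observe also that $e_s$ can be replaced in the proof by
any initial distribution on $\{1,\dots,n\}$.

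We turn to optimal policies, under the hypotheses of \cite{GS}.

\begin{assumption}\label{as:1}
\begin{itemize}
\item[(i)] From every state, some sequence of transitions of positive probability
leads to the target.
\item[(ii)] Every transition cycle $x$ satisfies $c^Tx\geq0$.
\end{itemize}
\end{assumption}

Part (i) serves to make $(P_s)$ feasible, through the following standard fact. It
plays no role in Theorem \ref{th:decomp}, and we prove it in Appendix
\ref{sec:complete}. It also shows that, under (i), the policies of the theorem
can be made proper from all states at once.

\begin{lemma}\label{lem:complete}
Under Assumption \ref{as:1}(i), some deterministic and stationary policy is
$i$-proper for every state $i$. Moreover, any $s$-proper, deterministic and
stationary policy can be turned into such a policy in strongly polynomial time,
without changing its flux from $s$.
\end{lemma}

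\begin{corollary}[Guillot and Stauffer]\label{cor:opt}
Under Assumption \ref{as:1}, some proper, deterministic and stationary policy has
minimum cost among all proper policies. For rational data, one can be found in
(weakly) polynomial time.
\end{corollary}

\begin{proof}
The proper, deterministic and stationary policies form a finite set, which is
nonempty by Lemma \ref{lem:complete}. Let $\Pi^*$ be a cheapest one. For every
feasible solution $x$ of $(P_s)$, Theorem \ref{th:decomp} gives
\[
c^Tx=\sum_{j=1}^k\lambda_j\,c^Tx^{\Pi_j}+c^Tx_c\ \geq\ c^Tx^{\Pi^*}.
\]
This applies to the flux of any proper policy, so $\Pi^*$ is optimal. It also
shows that the optimum of $(P_s)$ is $c^Tx^{\Pi^*}$. A rational linear program
with a finite optimum can be solved in polynomial time
\cite[Chapter 13]{Schrijver}. If we decompose an optimal solution $x$, the
inequality above is tight, so every $\Pi_j$ is optimal. \qed
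\end{proof}

\section{A faster algorithm}\label{sec:algo}

Lemma \ref{lem:find} leaves the choice and the order of the actions free. We can
therefore resume the elimination from one round to the next.

\begin{proposition}\label{prop:fast}
The decomposition of Theorem \ref{th:decomp}, with each flux given by its at most
$n$ nonzero entries, can be computed by a strongly polynomial algorithm that uses
$O(mn^2)$ operations.
\end{proposition}

\begin{proof}
We maintain a set $I\subseteq\supp r$, with at most one action per state, whose
columns in $M$ are independent. We also maintain a basis of $\R^n$ that contains
these columns, and the inverse of the basis matrix. The other basis vectors are
called {\em spare}. Initially $I=\emptyset$ and the basis consists of the unit
vectors.

As long as $r\neq0$, the dimension count in the proof of Lemma \ref{lem:find}
shows that some $a\in\supp r$ belongs to a state with no action in $I$. Express
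the column of $a$ in the basis. There are two cases.
\begin{itemize}
\item Some spare vector has a nonzero coefficient. Exchange it for the column of
$a$, update the inverse by one pivot, and add $a$ to $I$.
\item No spare vector has a nonzero coefficient. Then $I\cup\{a\}$ is the segment
$C$ of Lemma \ref{lem:find} for a list that starts with $I$ and then $a$, and the
coefficients give $w$. Subtract $\theta|w|$ from $r$. Remove from $I$ the actions
that have left $\supp r$, and declare their columns spare.
\end{itemize}
An action leaves $I$ only when it leaves $\supp r$ for good, so the first case
occurs at most $m$ times. So does the second, which shrinks $\supp r$. If each
state keeps a list of its actions in $\supp r$, every step takes $O(n^2)$
operations. The basis always consists of unit vectors and columns of $M$, so its
inverse has polynomial size by Cramer's rule. The size of $r$ is bounded as
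before. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMO}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
{\em Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis.
An analysis of stochastic shortest path problems.
{\em Math. Oper. Res.}, 16(3):580--595, 1991.

\bibitem{Denardo}
E.~V. Denardo.
On linear programming in a Markov decision problem.
{\em Management Sci.}, 16(5):281--288, 1970.

\bibitem{Edmonds}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
{\em J. Res. Nat. Bur. Standards}, 71B:241--245, 1967.

\bibitem{FR}
E.~A. Feinberg and U.~G. Rothblum.
Splitting randomized stationary policies in total-reward Markov decision
processes. {\em Math. Oper. Res.}, 37(1):129--153, 2012.

\bibitem{GS}
M.~Guillot and G.~Stauffer.
The stochastic shortest path problem: A polyhedral combinatorics perspective.
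arXiv:1702.03186, 2017.

\bibitem{Kallenberg}
L.~C.~M. Kallenberg.
{\em Linear Programming and Finite Markovian Control Problems}.
Mathematical Centre Tracts 148, Amsterdam, 1983.

\bibitem{Lovasz}
L.~Lov\'asz.
Flows on measurable spaces. arXiv:2008.10101, 2020.

\bibitem{Manne}
A.~S. Manne.
Linear programming and sequential decisions.
{\em Management Sci.}, 6(3):259--267, 1960.

\bibitem{PZ}
A.~Piunovskiy and Y.~Zhang.
Extreme occupation measures in Markov decision processes with an absorbing state.
{\em SIAM J. Control Optim.}, 62(1):65--90, 2024.

\bibitem{Schrijver}
A.~Schrijver.
{\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Wagner}
H.~M. Wagner.
On the optimality of pure strategies.
{\em Management Sci.}, 6(3):268--269, 1960.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{An example}\label{sec:example}

Take $n=2$ and $s=1$. In state $1$, action $a$ leads to state $2$, and action $b$
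leads to state $2$ or to the target with probability $\frac12$ each. In state
$2$, action $f$ leads to state $1$ and action $g$ leads to the target. With the
actions in the order $a,b,f,g$, we have
\[
M=\begin{pmatrix}1&\frac12&-1&-1\\[2pt]-1&-\frac12&1&1\end{pmatrix},
\qquad q^T=(0,\tfrac12,0,1).
\]
Start from the feasible solution $x=(1,\frac32,\frac32,\frac14)$, and always pick
the first remaining action of each state.
\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{8pt}
\begin{array}{c|c|c|c|c}
r & C & z & \theta & q^Tz\\ \hline
(1,\frac32,\frac32,\frac14) & \{a,f\} & (1,0,1,0) & 1 & 0\\
(0,\frac32,\frac12,\frac14) & \{b,f\} & (0,2,1,0) & \frac12 & 1\\
(0,\frac12,0,\frac14) & \{b,g\} & (0,1,0,\frac12) & \frac12 & 1
\end{array}
\]
The first choice is an improper policy, and it produces the transition cycle
$x_c$. The next two produce proper policies of weight $\frac12$ each. Taking only
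one action per state is essential in Lemma \ref{lem:find}: the vector
$w=(1,-2,0,0)$ is a nonzero solution of $Mw=0$ with minimal support, yet
$M|w|\neq0$.

\subsection{Proof of Lemma \ref{lem:complete}}\label{sec:complete}

Let $d(i)$ be the least number of transitions of positive probability needed to
go from $i$ to the target. A breadth first search gives, for each state $i\neq0$,
an action $a_i$ that leads with positive probability to a state of smaller $d$.
For the first claim, let $W:=\emptyset$. For the second, let $\Pi$ be the given
policy and let $W$ be the set of nontarget states that it visits with positive
probability from $s$. Let $\Pi'$ agree with $\Pi$ on $W$ and select $a_i$ in each
state $i\notin W$.

In the second case, $s\in W$ and the process leaves $W$ only for the target, so
$\Pi'$ and $\Pi$ have the same flux from $s$. Moreover the target can be reached
under $\Pi'$ from every state of $W$. Otherwise $\Pi$, started at $s$, would run
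forever with positive probability and its flux would be infinite.

In both cases, from a state outside $W$, transitions that decrease $d$ lead to
$W\cup\{0\}$. So there is an $\varepsilon>0$ such that, from every state, $\Pi'$
reaches the target within $n$ periods with probability at least $\varepsilon$.
The expected total number of actions is then at most
$n\sum_{\ell\geq0}(1-\varepsilon)^\ell=n/\varepsilon$, and $\Pi'$ is $i$-proper
for every $i$. \qed

\end{document}
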